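\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,url}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp outer bounds for exact repair codes:\\
three segments for all $k \geq 5$, all segments for $k \leq 6$}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
We study the rate region of $(n,k,d)$ exact-repair regenerating codes that need not be linear. Cascade codes achieve a trade-off with $k-1$ segments. Tian proved that this trade-off is optimal for linear codes, and for all codes when $d=k$. Mohajer proved it optimal for all codes when $k=4$. For all $n>d>k \geq 5$ we prove that three of the segments are optimal among all codes: the two nearest the minimum bandwidth point and the second from the minimum storage point. This determines the largest file size whenever $\alpha/\beta \geq d-2k/3$. A combination of the arguments gives the whole rate region for $k=5$ and $k=6$. For the other segments with $k \geq 7$ we give an explicit outer bound, but not a matching one.
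\end{abstract}

\section*{Introduction}

An $(n,k,d)$ regenerating code, as defined by Dimakis, Godfrey, Wu, Wainwright and Ramchandran \cite{DGWWR10}, spreads a file of size $B$ over $n$ nodes that each hold an amount at most $\alpha$. Any $k$ nodes determine the file. A lost node is restored from messages of size at most $\beta$, one from each of any $d$ other nodes. The rate region is the closure of the set of pairs $(\alpha/B,\beta/B)$ for which such a code exists. Every code satisfies
\begin{equation} \label{Bfr}
B \leq B_q = q\alpha + \binom{k-q}{2}\beta + (d+1-k)(k-q)\beta, \qquad 0 \leq q \leq k.
\end{equation}
These inequalities are the only constraints if the restored node may differ from the lost one (functional repair). The trade-off then runs from the minimum bandwidth (MBR) point at $\alpha = d\beta$ to the minimum storage (MSR) point at $\alpha = (d+1-k)\beta$.

This paper is about exact repair, where the lost content itself must be recovered. Tian \cite{T14} showed that the region is then smaller for $(4,3,3)$ codes, and Sasidharan, Senthoor and Kumar \cite{SSK13} showed the same for all $k \geq 3$. Duursma \cite{D14} turned both arguments into families of bounds for general parameters, and found that the gap with (\ref{Bfr}) can be an arbitrarily large multiple of $\beta$. Further bounds are in \cite{MT15}, \cite{S16} and, for linear codes, \cite{D19}.

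The best known constructions are the cascade codes of Elyasi and Mohajer \cite{EM20}; see also \cite{DLW21}. Put $t=d-k$. For all $n>d\geq k$ and $1 \leq m \leq k$ there is a linear exact-repair code with $(\alpha,\beta,B) = (\alpha_m,\beta_m,F_m)$, where
\begin{equation} \label{cas}
\alpha_m = \sum_{i=0}^m \binom{k}{i} t^{m-i}, \qquad
\beta_m = \sum_{i=1}^m \binom{k-1}{i-1} t^{m-i}, \qquad
F_m = k\alpha_m - \binom{k}{m+1}.
\end{equation}
The MBR point is $m=1$ and the MSR point is $m=k$. Let $(I_m)$ be the inequality of the form $B \leq a\alpha+b\beta$ that holds with equality for the codes $m$ and $m+1$. Time sharing reaches the segment between these two codes, so that segment is optimal precisely when every code satisfies $(I_m)$. The last inequality $(I_{k-1})$ is $B \leq B_{k-1}$. The question concerns $1 \leq m \leq k-2$.

Tian \cite{T27} recently proved all the $(I_m)$ for linear codes, and lists the general case as open. Without linearity they have been proved for $d=k$ by Tian \cite{T26}, for $k=3$ by Sasidharan et al.\ \cite{S16}, and for $k=4$ by Mohajer \cite{M26}. We prove the following (Corollary \ref{cor-msr} and Theorems \ref{thm-one}, \ref{thm-two}, \ref{thm-six}).

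\begin{quote}
\emph{Let $n>d>k$ and $1 \leq m \leq k-2$. If $m \in \{1,2,k-2\}$, or if $k \leq 6$, then every $(n,k,d)$ exact-repair code, linear or not, satisfies $(I_m)$.}
\end{quote}

Thus the rate region is known for $k \leq 6$. For every $k$ the largest file size is known when $\alpha/\beta \geq d-2k/3$, which is more than two thirds of the interval between the MSR and MBR points. For $k=2p$, $d=3p$ and $\alpha=2p\beta$, the first bound of \cite{D14} lies $(p^2-1)\beta/16$ below (\ref{Bfr}). We find that the true gap is $p(p-1)\beta/3$. We do not settle $(I_m)$ for $k \geq 7$ and $3 \leq m \leq k-3$. There Theorem \ref{thm-gen} gives a weaker explicit bound.

The proofs build on earlier ideas. We use the chain rule of \cite{D19} together with conditional copies of side information. Such copies go back to \cite{ZY98}; Tian \cite{T26} brought them to this problem, and Mohajer \cite{M26} placed them on the helpers outside a recovery set. The result, inequality (\ref{A}) below, is an entropy version of the ordered repair inequality for ranks in \cite{T27}. The proof in \cite{T27} needs a second ingredient, a deletion inequality for subspaces, for which we have no entropy version. The new steps are Propositions \ref{P-top} and \ref{P-bottom} and Lemma \ref{L-six}, which take its place in the cases listed above.

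Section \ref{S:1} sets up the problem and Section \ref{S:2} derives the inequalities for side information. Section \ref{S:3} proves the general bound and $(I_{k-2})$. Sections \ref{S:4} and \ref{S:5} prove $(I_1)$ and $(I_2)$. Section \ref{S:6} uses all three arguments to finish the case $k=6$.

\section{The optimization problem} \label{S:1}

Any $d+1$ nodes of a code form a code with the same parameters $k,d,\alpha,\beta,B$. We therefore take $n=d+1$, and we assume $t=d-k \geq 1$ throughout. Write $[q]=\{1,\ldots,q\}$. A code consists of finite random variables $M$ (the file), $W_i$ (the content of node $i$) and $S_i^j$ (the message from node $i$ to node $j \neq i$) such that
\begin{align*}
&H(M)=B, \qquad H(W_i) \leq \alpha, \qquad H(S_i^j) \leq \beta, \\
&H(W_i|M)=0, \qquad H(M|W_J)=0 \quad (|J| \geq k), \\
&H(S_i^j|W_i)=0, \qquad H(W_j \,|\, S_i^j : i \neq j)=0.
\end{align*}
Here $W_J=(W_j : j \in J)$, and likewise $S_i^J=(S_i^j : j \in J)$. No variable is assumed to be uniform.

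Call a code symmetric if permuting the nodes leaves the joint distribution unchanged, up to renaming the values of each variable, and if $H(W_i)=\alpha$ and $H(S_i^j)=\beta$. The following reduction is standard \cite{T14}, \cite{T26}.

\begin{lemma} \label{L-sym}
Let $a,b \geq 0$, and suppose that $B \leq a\alpha+b\beta$ for all symmetric $(d+1,k,d)$ codes. Then the inequality holds for all $(d+1,k,d)$ codes. It also holds when all entropies in the definition of a code are conditioned on a further finite variable $U$.
\begin{proof}
Take an independent copy of the code for each permutation $\pi$ of $[n]$, and let the new node $i$ act as node $\pi(i)$ in copy $\pi$. The new code is symmetric. Dividing by $n!$ gives the inequality for the old code, with $\alpha$ and $\beta$ replaced by the averages of the $H(W_i)$ and of the $H(S_i^j)$. Apply this form to each distribution given $U=u$, take the mean over $u$, and use $a,b \geq 0$.
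\end{proof}
\end{lemma}

From now on codes are symmetric.

\subsection{The segments of the cascade trade-off}

Write $\alpha_j(s)$ and $\beta_j(s)$ for the numbers (\ref{cas}) with $k$ replaced by $s$ and $t$ unchanged. They are the coefficients of $x^j$ in $(1+x)^s/(1-tx)$ and in $x(1+x)^{s-1}/(1-tx)$. Hence, for $s \geq 1$,
\begin{equation} \label{pas}
\alpha_j(s)-\beta_j(s) = \alpha_j(s-1), \qquad \alpha_j(s)-(t+1)\beta_j(s) = \binom{s-1}{j}.
\end{equation}
It is convenient to replace $\alpha$ and $B$ by
\[
e = \alpha-(t+1)\beta, \qquad \Delta = k\alpha-B.
\]
The $j$th cascade code has $e=\binom{k-1}{j}$ and $\Delta=\binom{k}{j+1}=ke/(j+1)$. For $1 \leq j \leq k-1$ put $\rho_j=\beta_j/\binom{k-1}{j}$. Then, for $1 \leq m \leq k-2$, the inequality $(I_m)$ reads
\begin{equation} \label{Im}
\beta \geq \lambda e-\kappa\Delta, \qquad
\lambda=(m+2)\rho_{m+1}-(m+1)\rho_m, \quad
k\kappa=(m+1)(m+2)(\rho_{m+1}-\rho_m).
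\end{equation}
The quotient
\[
\frac{\rho_j}{j} = \sum_{i=0}^{j-1} t^i \, \frac{(j-1)\cdots(j-i)}{(k-j)\cdots(k-j+i)}
\]
increases with $j$. So $\kappa$, $\lambda$ and $k\kappa-\lambda=m(m+2)\rho_{m+1}-(m+1)^2\rho_m$ are positive. In the original variables (\ref{Im}) is
\[
\kappa B \leq (k\kappa-\lambda)\alpha+(1+(t+1)\lambda)\beta,
\]
and Lemma \ref{L-sym} applies to it. We also see that $\alpha_j/\beta_j$ decreases from $d$ to $t+1$ as $j$ runs from $1$ to $k$.

\section{Configurations with side information} \label{S:2}

Let $Q$ be a set of $q \leq k$ nodes and let $i \notin Q$. For an integer $\nu \geq 0$ define
\begin{equation} \label{Psi}
\Psi_\nu(q) = \sup_Z \Big( \sum_{j \in Q} I(S_i^j;Z) - \nu\, I(W_i;Z) \Big),
\qquad X_\nu(p) = \sum_{q=0}^{p-1} \Psi_\nu(q).
\end{equation}
The supremum is over all finite random variables $Z$ jointly distributed with $W_i$. By symmetry it depends only on $\nu$ and $q$. It measures the information that node $i$ sends to more than $\nu$ nodes of $Q$.

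The function $\Psi_\nu$ is nonnegative and nondecreasing, and $\Psi_\nu(q)=0$ for $q \leq \nu$ because $I(S_i^j;Z) \leq I(W_i;Z)$. Moreover
\begin{equation} \label{Psi01}
\Psi_0(q)=q\beta, \qquad \Psi_1(q)=q\beta-H(S_i^Q).
\end{equation}
For the second identity, note that $\sum_j H(S_i^j|Z)+I(W_i;Z) \geq H(S_i^Q)$, with equality for $Z=S_i^Q$.

We also use the quantities that arise from the choice $Z=W_Q$,
\[
v(q)=I(W_i;W_Q), \qquad y(q)=I(S_i^j;W_Q) \quad (j \in Q).
\]
They satisfy
\begin{equation} \label{low}
\Psi_\nu(q) \geq q\,y(q)-\nu\,v(q).
\end{equation}

The next lemma is the chain rule of \cite{D19}, with side information as in \cite{T26}.

\begin{lemma} \label{L-chain}
Let $Y$ be a finite variable jointly distributed with $M$, and put $Y_i=(W_{[i-1]},Y)$. Then
\begin{equation} \label{F}
\sum_{i=1}^k I(W_i;Y_i) = \Delta+I(M;Y),
\end{equation}
and for $1 \leq j \leq k$,
\begin{equation} \label{C}
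I(W_j;Y_j)+\sum_{j<i\leq k} I(S_i^j;Y_i) \;\geq\; e+\sum_{j<i\leq n} I(S_i^j;Y_j).
\end{equation}
\begin{proof}
The left side of (\ref{F}) is $k\alpha-H(W_{[k]}|Y)=k\alpha-H(M|Y)$. For (\ref{C}), let $S=(S_i^j : i>j)$. Together with $Y_j$ it determines $W_j$, so
\[
\sum_{j<i\leq n} H(S_i^j|Y_j) \geq H(S|Y_j) = H(W_j|Y_j)+H(S|Y_j,W_j)
\geq H(W_j|Y_j)+\sum_{j<i\leq k} H(S_i^j|Y_i).
\]
The last step expands $S$ in order of increasing $i$, and uses that $Y_i$ determines $Y_j$, $W_j$ and the earlier messages. Now pass to mutual informations and use $n-k=t+1$.
\end{proof}
\end{lemma}

For constant $Y$ the lemma gives
\begin{equation} \label{vy}
\sum_{q=0}^{k-1} v(q)=\Delta, \qquad v(q)+\sum_{q<q'<k} y(q') \geq e \quad (0 \leq q \leq k-1).
\end{equation}

\begin{proposition} \label{P-main}
For $\nu \geq 1$ and $1 \leq p \leq k$,
\begin{align}
X_{\nu-1}(p) &\geq X_\nu(p)+(t+1)\Psi_\nu(p)+pe-\nu\Delta, \label{A} \\
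X_{\nu-1}(p) &\geq X_\nu(p)+(n-p)\Psi_\nu(p)+pe-\nu\Delta-\sum_{q=p}^{k-1}\big(\Psi_\nu(q)-(q-p)\,y(q)\big). \label{B}
\end{align}
\begin{proof}
For each node $i$ let $Q_i=[\min(i-1,p)]$, and choose a conditional distribution for a variable $Z_i$ given $W_i$. Given $M$, draw $Z_1,\ldots,Z_n$ independently from these distributions, and let $Y=(Z_1,\ldots,Z_n)$. Then $H(Y|M)=\sum_i H(Z_i|W_i)$, and so $I(M;Y) \leq \sum_i I(W_i;Z_i)$. Also $I(S_i^j;Y_j) \geq I(S_i^j;Z_i)$. Add (\ref{C}) for $j=1,\ldots,p$ and subtract $\nu$ times (\ref{F}) to obtain
\begin{multline*}
\sum_{i \leq p}\Big(\sum_{j<i} I(S_i^j;Y_i)-(\nu-1)I(W_i;Y_i)\Big)
+\sum_{p<i\leq k}\Big(\sum_{j\leq p} I(S_i^j;Y_i)-\nu I(W_i;Y_i)\Big) \\
\geq\; pe-\nu\Delta+\sum_{i=1}^n\Big(\sum_{j \in Q_i} I(S_i^j;Z_i)-\nu I(W_i;Z_i)\Big).
\end{multline*}
By the choice of the $Z_i$, the last sum can be made arbitrarily close to $X_\nu(p)+(n-p)\Psi_\nu(p)$. The first sum on the left is at most $X_{\nu-1}(p)$.

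The $k-p$ terms of the second sum can be estimated in two ways. Each is at most $\Psi_\nu(p)$, which gives (\ref{A}). Alternatively, let $q=i-1$ and extend the inner sum to all $j \leq q$. The extended term is at most $\Psi_\nu(q)$. Each of the $q-p$ added summands is at least $y(q)$, because $Y_i$ contains $W_{[q]}$. This gives (\ref{B}).
\end{proof}
\end{proposition}

\subsection{Comparison values} \label{S:2.1}

We compare a code with the numbers that one expects for a cascade code. For $1 \leq j \leq k-1$, the $j$th comparison values are, by definition,
\[
\beta=\beta_j, \quad e=\binom{k-1}{j}, \quad \Delta=\binom{k}{j+1}, \quad
v(q)=\binom{q}{j}, \quad y(q)=\binom{q-1}{j-1},
\]
\[
\Psi_\nu(q)=\sum_{T \subseteq [k],\; |T| \leq j} t^{\,j-|T|}\,\big(|T \cap [q]|-\nu\big)^+,
\]
with $x^+=\max(x,0)$ and $X_\nu$ as in (\ref{Psi}). We only need identities among these numbers, and never that they come from a code.

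\begin{lemma} \label{L-ref}
Let $1 \leq m \leq k-2$ and $j \in \{m,m+1\}$. The $j$th comparison values have the following properties.
\begin{enumerate}
\item[(a)] $\Psi_\nu(q)=0$ if $q \leq \nu$ or $\nu \geq m+1$. Also $\Psi_0(q)=q\beta$ and $\Psi_1(q)=q\beta-\alpha_j(k)+\alpha_j(k-q)$.
\item[(b)] Equality holds in (\ref{vy}), and in (\ref{low}) for $\nu=m$.
\item[(c)] Equality holds in (\ref{A}) if $k-p \leq m+1-\nu$.
\item[(d)] Equality holds in (\ref{B}) if $\nu=m$.
\end{enumerate}
\begin{proof}
Part (a) follows from the definition. In (b), the relations (\ref{vy}) are Pascal's rule, and both sides of (\ref{low}) equal $(j-m)\binom{q}{j}$.

Let $\Gamma(p)=\sum_{|T|=j+1}(|T\cap[p]|-\nu)^+$, where $T \subseteq [k]$. We claim that for $0 \leq q<k$,
\[
\Psi_{\nu-1}(q)-\Psi_\nu(q) = (t+1)\big(\Psi_\nu(q+1)-\Psi_\nu(q)\big)+\Gamma(q+1)-\Gamma(q).
\]
Group the subsets in pairs $T$, $T \cup \{q+1\}$ with $q+1 \notin T$. A pair contributes only if $|T\cap[q]| \geq \nu$ and $|T| \leq j$. It then contributes $(t+1)t^{j-|T|-1}$ to each side if $|T|<j$, and $1$ to each side if $|T|=j$. This proves the claim. Summing over $q<p$,
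\begin{equation} \label{id}
X_{\nu-1}(p)=X_\nu(p)+(t+1)\Psi_\nu(p)+\Gamma(p).
\end{equation}
On the other hand $pe-\nu\Delta=\sum_{|T|=j+1}(|T\cap[p]|-\nu)$. Under the condition in (c) no term of this sum is negative, so the sum is $\Gamma(p)$.

For (d), part (b) gives $\Psi_m(q)-(q-p)y(q)=p\,y(q)-m\,v(q)$. This is the sum of $|T\cap[p]|-m$ over the sets $T$ of size $j+1$ with largest element $q+1$. The right side of (\ref{B}) is therefore
\[
X_m(p)+(t+1)\Psi_m(p)+(k-p)\Psi_m(p)+(j+1-m)\binom{p}{j+1}.
\]
The last term is the part of $\Gamma(p)$ with $T \subseteq [p]$. Any other $T$ contributes to $\Gamma(p)$ only if $j=m+1$ and $T$ has exactly one element outside $[p]$, and these sets give $(k-p)\Psi_m(p)$. Now use (\ref{id}).
\end{proof}
\end{lemma}

Fix a code and an index $1 \leq m \leq k-2$. There are unique real numbers $u,w$, possibly negative, with
\[
e=u\binom{k-1}{m}+w\binom{k-1}{m+1}, \qquad \Delta=u\binom{k}{m+1}+w\binom{k}{m+2}.
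\]
If $f$ is a quantity of the code with comparison values $f^{(j)}$, we write
\[
\bar f=f-u f^{(m)}-w f^{(m+1)}.
\]
Then $\bar e=\bar\Delta=0$, and by (\ref{Im}),
\[
(I_m) \quad \Longleftrightarrow \quad \bar\beta \geq 0.
\]
A homogeneous linear inequality that holds for the code, and holds with equality for both sets of comparison values, remains true with bars on all quantities.

\section{First outer bound} \label{S:3}

The first bound applies (\ref{A}) repeatedly with $p-\nu$ fixed. For $k=4$ and $m=2$ it reduces to the bound that Mohajer \cite{M26} proves with conditional copies.

\begin{theorem} \label{thm-gen}
Let $n>d>k$ and $1 \leq m \leq k-2$. Put $r=k-1-m$ and $\theta=1+t/r$. Every exact-repair code satisfies
\[
\binom{r+1}{2}\beta \;\geq\; \sum_{\nu=1}^{m+1}\theta^{\nu-1}\big((r+\nu)e-\nu\Delta\big).
\]
\begin{proof}
Since $r+\nu \leq \nu k$, this is an upper bound for $B$ with nonnegative coefficients, and Lemma \ref{L-sym} applies. Let $T_\nu=X_\nu(r+\nu+1)$. At most $r$ terms of this sum are nonzero, and the last one is the largest, so $\Psi_\nu(r+\nu) \geq T_\nu/r$. With $p=r+\nu$, inequality (\ref{A}) gives
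\[
T_{\nu-1} \;\geq\; T_\nu+t\,\Psi_\nu(r+\nu)+(r+\nu)e-\nu\Delta \;\geq\; \theta\,T_\nu+(r+\nu)e-\nu\Delta.
\]
Use this for $\nu=1,\ldots,m+1$, together with $T_0=\binom{r+1}{2}\beta$ and $T_{m+1} \geq 0$.
\end{proof}
\end{theorem}

\begin{corollary} \label{cor-msr}
For $n>d>k \geq 3$, every exact-repair code satisfies $(I_{k-2})$, which is the inequality
\[
\beta \geq \sum_{\nu=1}^{k-1}(t+1)^{\nu-1}\big((\nu+1)e-\nu\Delta\big).
\]
\begin{proof}
Take $m=k-2$, so that $r=1$ and $T_\nu=\Psi_\nu(\nu+1)$. By Lemma \ref{L-ref}(a),(c), each step in the proof of the theorem is an equality for the comparison values with $j=k-2$ and $j=k-1$. Hence the bound is (\ref{Im}).
\end{proof}
\end{corollary}

\begin{example}
For an $(8,6,7)$ code the corollary gives $129B \leq 614\alpha+321\beta$. With $m=3$ the theorem gives $97B \leq 420\alpha+336\beta$. At $(\alpha,\beta)=(42,16)$ this is $B<237.3$, where (\ref{Bfr}) allows $242$ and the cascade code stores $237$. The remaining difference is removed in Section \ref{S:6}.
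\end{example}

\section{Second outer bound} \label{S:4}

Theorem \ref{thm-gen} loses when it compares $\Psi_\nu(p)$ with $\Psi_\nu(q)$ for $q<p$. For $\nu=m$ we can avoid that comparison, because (\ref{B}) is then an equality for the comparison values at every $p$. We average these inequalities with weights that eliminate the unknowns $\Psi_m$, $v$ and $y$.

\begin{proposition} \label{P-top}
Let $1 \leq m \leq k-2$. For every symmetric code there is a $p$ with $m+1 \leq p \leq k-1$ such that $\bar X_{m-1}(p) \geq 0$.
\begin{proof}
By Lemma \ref{L-ref}, the relations (\ref{B}), (\ref{low}) and (\ref{vy}) give
\begin{align}
&\bar X_{m-1}(p) \geq \sum_{m<q<p}\bar\Psi_m(q)+(n-p)\bar\Psi_m(p)-\sum_{q=p}^{k-1}\big(\bar\Psi_m(q)-(q-p)\bar y(q)\big) &&(m<p<k), \label{t1}\\
&\bar\Psi_m(q) \geq q\,\bar y(q)-m\,\bar v(q) &&(m<q<k), \label{t2}\\
&\bar v(q)+\sum_{q<q'<k}\bar y(q') \geq 0 &&(m \leq q<k), \label{t3}\\
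&\sum_{q=m}^{k-1}\bar v(q) \leq 0. \label{t4}
\end{align}
For (\ref{t4}) we used that $\bar v(q)=v(q) \geq 0$ when $q<m$.

\emph{The weights.} Start from $\omega_m=0$ and some $g_m>0$. For $m \leq q \leq k-2$ define
\begin{equation} \label{rec}
(q+1)(n-q-3)\,\omega_{q+1}=(q-m)(n-q)\,\omega_q+(2m+1)\,g_q, \qquad g_{q+1}=g_q+\omega_{q+1}.
\end{equation}
Since $n-q-3 \geq t \geq 1$, the numbers $\omega_{m+1},\ldots,\omega_{k-1}$ are positive. Scale so that $g_{k-1}=1$. We claim that
\begin{equation} \label{ric}
g_q \leq (n-q)\,\omega_q \leq 2g_q \qquad (m<q<k).
\end{equation}
If $q=m$, or if (\ref{ric}) holds for $q$, then the right side of the first equation in (\ref{rec}) lies between $(q+m+1)g_q$ and $(2q+1)g_q$. So $g_q \leq (n-q-3)\omega_{q+1} \leq 2g_q$. Adding $2\omega_{q+1}$ gives (\ref{ric}) for $q+1$.

\emph{The weighted sum.} Multiply (\ref{t1}) by $\omega_p$ and sum over $p$. For $m<q<k$, the coefficient of $\bar\Psi_m(q)$ is
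\[
\gamma_q=(1-g_q)+(n-q)\omega_q-(g_q-g_m).
\]
By (\ref{ric}), $0<\gamma_q \leq 1+g_m$. We may therefore substitute (\ref{t2}), and we get
\begin{equation} \label{ws}
\sum_p \omega_p\bar X_{m-1}(p) \geq \sum_{m<q<k}\big(c_q\,\bar y(q)-m\gamma_q\,\bar v(q)\big),
\qquad c_q=q\gamma_q+\sum_{m<p \leq q}(q-p)\,\omega_p.
\end{equation}
Put $c_m=\gamma_m=0$ and $N=m+1+mg_m$. For $m \leq q \leq k-2$ we have $\gamma_{q+1}=1+g_m-2g_q+(n-q-3)\omega_{q+1}$, and (\ref{rec}) gives
\begin{align*}
c_{q+1}-c_q+m\gamma_q &= (q+1)\gamma_{q+1}-(q-m)\gamma_q+g_q-g_m \\
&= (m+1)(1+g_m-2g_q)+(2m+1)g_q+g_q-g_m \;=\; N.
\end{align*}
Thus $c_q=\sum_{m \leq q'<q}(N-m\gamma_{q'})$, and the right side of (\ref{ws}) equals
\[
\sum_{q=m}^{k-1}(N-m\gamma_q)\Big(\bar v(q)+\sum_{q<q'<k}\bar y(q')\Big)-N\sum_{q=m}^{k-1}\bar v(q).
\]
As $N-m\gamma_q \geq 1$, this is nonnegative by (\ref{t3}) and (\ref{t4}). So the $\bar X_{m-1}(p)$ are not all negative.
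\end{proof}
\end{proposition}

\begin{theorem} \label{thm-one}
For $n>d>k \geq 3$, every exact-repair code satisfies $(I_1)$.
\begin{proof}
Use the proposition with $m=1$. We have $\bar X_0(p)=\binom{p}{2}\bar\beta$ and $p \geq 2$, so $\bar\beta \geq 0$.
\end{proof}
\end{theorem}

In what follows, the largest file size is the largest $B$ for which $(\alpha/B,\beta/B)$ lies in the rate region.

\begin{corollary}
Let $p \geq 2$, $k=2p$, $d=3p$ and $\alpha=2p\beta$. The largest file size is $B_p-p(p-1)\beta/3$.
\begin{proof}
Scale to $\beta=1$. Time sharing between the first two cascade codes, with weights $u=(p-1)/(4p-2)$ and $w=1/(4p-2)$, has the required $\alpha$ and $\beta$. By the theorem it is optimal. It has $\Delta=u\binom{2p}{2}+w\binom{2p}{3}=5p(p-1)/6$, while $k\alpha-B_p=p(p-1)/2$.
\end{proof}
\end{corollary}

\section{Third outer bound} \label{S:5}

For $m=2$, Proposition \ref{P-top} bounds the entropies $H(S_i^Q)$ from above. These entropies also play a role in \cite{SRKR12}, \cite{SSK13} and \cite{D14}. We now show that a code that violates $(I_m)$ satisfies the opposite bounds. The idea is to condition on all messages sent to a set of nodes. What remains is a code with smaller $k$ and the same $t$, to which an induction hypothesis applies.

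\begin{proposition} \label{P-bottom}
Let $1 \leq m \leq k-2$, and assume that $(I_m)$ holds for all $(s+t+1,s,s+t)$ codes with $m+2 \leq s<k$. If a symmetric $(k+t+1,k,k+t)$ code has $\bar\beta<0$, then $\bar X_1(p)<0$ for $3 \leq p \leq k$.
\begin{proof}
\emph{The smaller codes.} Let $L$ be a set of $k-s$ nodes, $0 \leq s \leq k$, and let $U_L$ consist of all messages to nodes in $L$. For $i \notin L$ put
\[
a_s=H(W_i|S_i^L)=\alpha-H(S_i^L), \qquad b_s=a_s-a_{s-1} \quad (s \geq 1).
\]
Thus $b_s=H(S_i^j|S_i^L)$ for $j \notin L$. Since $U_L$ determines $W_L$, the nodes outside $L$ form, conditionally on $U_L$, an $(s+t+1,s,s+t)$ code with storage at most $a_s$ and bandwidth at most $b_s$. Adding one node to $L$ lowers $H(M|U_L)$ by at most $(s+t)b_s$. Hence $H(M|U_L) \geq sa_s-D_s$, where
\begin{equation} \label{Ds}
D_k=\Delta, \qquad D_{s-1}=D_s-a_s+(t+1)b_s.
\end{equation}
As $H(M|U_L) \leq sa_s$, all $D_s$ are nonnegative. We claim that
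\begin{equation} \label{claim}
\bar D_s:=D_s-u\binom{s}{m+1}-w\binom{s}{m+2} \geq 0 \qquad (0 \leq s \leq k).
\end{equation}
For $s \leq m$ this is $D_s \geq 0$, and $\bar D_k=0$.

\emph{Proof of the claim for $m<s<k$.} Let $V_j(s)=\big(\alpha_j(s),\binom{s}{j+1}\big)$. For $s \geq m+1$,
\begin{equation} \label{det}
\alpha_{m+1}(s)\binom{s}{m+1} > \alpha_m(s)\binom{s}{m+2}.
\end{equation}
Indeed $\alpha_{m+1}(s) \geq \sum_{i \leq m}\binom{s}{i+1}t^{m-i}$, and $\binom{s}{i+1}/\binom{s}{i}$ is strictly decreasing in $i \leq s$. So for $m<s<k$ we can write
\[
(a_s,D_s)=u_sV_m(s)+w_sV_{m+1}(s).
\]
Put $(u_k,w_k)=(u,w)$. By (\ref{pas}) and (\ref{Ds}), for $m+2 \leq s \leq k$,
\[
(a_{s-1},D_{s-1})=u_sV_m(s-1)+w_sV_{m+1}(s-1)+E_s,
\]
where $E_k=(t\bar\beta,0)$ and, for $s<k$,
\[
E_s=\big(b_s-u_s\beta_m(s)-w_s\beta_{m+1}(s)\big)\cdot(-1,\,t+1).
\]
The scalar factor is nonnegative. To see this, apply $(I_m)$ and Lemma \ref{L-sym} to the parameters $(a_s,b_s,sa_s-D_s)$. If $b_s$ is replaced by $u_s\beta_m(s)+w_s\beta_{m+1}(s)$, these parameters become a linear combination of two cascade triples, for which $(I_m)$ is an equality.

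In all cases, then, $E_s$ has first coordinate $\leq 0$ and second coordinate $\geq 0$. Cramer's rule and (\ref{det}) give $w_{s-1} \leq w_s$, and so $w_s \leq w$ for all $s$. It follows that
\[
\frac{\bar D_{s-1}}{\binom{s-1}{m+1}} \;\geq\; (u_s-u)+(w_s-w)\frac{s-m-2}{m+2}
\;\geq\; (u_s-u)+(w_s-w)\frac{s-m-1}{m+2} \;=\; \frac{\bar D_s}{\binom{s}{m+1}}.
\]
This proves (\ref{claim}) by descending induction.

\emph{Conclusion.} By (\ref{Psi01}), $a_{k-q}=\alpha-q\beta+\Psi_1(q)$. Summing (\ref{Ds}) over $k-p<s \leq k$ gives
\[
X_1(p)+(t+1)\Psi_1(p)=\binom{p}{2}\beta-pe+\Delta-D_{k-p}.
\]
By (\ref{pas}) and Lemma \ref{L-ref}(a), the $j$th comparison values satisfy the same identity with $D_s=\binom{s}{j+1}$. Therefore, for $2 \leq p \leq k$,
\[
(t+1)\bar X_1(p+1)-t\,\bar X_1(p)=\binom{p}{2}\bar\beta-\bar D_{k-p}<0.
\]
Since $\bar X_1(2)=0$, the proposition follows by induction on $p$.
\end{proof}
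\end{proposition}

\begin{theorem} \label{thm-two}
For $n>d>k \geq 4$, every exact-repair code satisfies $(I_2)$.
\begin{proof}
Fix $t$, take $m=2$, and use induction on $k$. The assumption of Proposition \ref{P-bottom} is empty for $k=4$ and is the induction hypothesis for $k>4$. If $\bar\beta<0$, then $\bar X_1(p)<0$ for $3 \leq p \leq k-1$. This contradicts Proposition \ref{P-top}.
\end{proof}
\end{theorem}

\begin{corollary}
Let $n>d>k \geq 4$. If $\alpha/\beta \geq \alpha_3/\beta_3$ or $\alpha/\beta \leq \alpha_{k-2}/\beta_{k-2}$, then time sharing among cascade codes gives the largest file size. The first condition holds whenever $\alpha/\beta \geq d-2k/3$.
\begin{proof}
In the first range, time sharing meets one of $B \leq B_0$, $(I_1)$ and $(I_2)$. In the second it meets one of $(I_{k-2})$, $B \leq B_{k-1}$ and $B \leq B_k$. Finally $\beta_3 \geq \binom{k-1}{2}$, so that
\[
\alpha_3/\beta_3=t+1+\binom{k-1}{3}\Big/\beta_3 \;\leq\; t+k/3=d-2k/3. \qedhere
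\]
\end{proof}
\end{corollary}

\section{Combining the three arguments} \label{S:6}

For $k \leq 6$ the only inequality still missing is $(I_3)$ for $k=6$. It needs one further estimate, in which the contents of three nodes are given.

\begin{lemma} \label{L-six}
For a symmetric code with $k=6$,
\[
\beta \geq (t+1)^2\,\Psi_2(3)+(t+1)(3e-2\Delta)+(2e-\Delta)+(3t+4)\,v(3).
\]
\begin{proof}
Let $G=W_{[3]}$ and $J=I(S_6^4;S_6^5|G)$. Draw $Y=(Z_7,\ldots,Z_n)$ as in the proof of Proposition \ref{P-main}, with each $Z_i$ nearly optimal in (\ref{Psi}) for $\nu=2$ and $Q=\{4,5,6\}$. Add (\ref{C}) for $j=4,5,6$. On its right side use $I(S_i^j;Y_j) \geq I(S_i^j;G)$ for $i \leq 6$, and $I(S_i^j;Y_j) \geq I(S_i^j;Z_i)$ for $i>6$. Then subtract twice the inequality
\[
\sum_{i=4}^6 I(W_i;Y_i) \leq \Delta+\sum_{i>6}I(W_i;Z_i),
\]
which follows from (\ref{F}). For $4 \leq i \leq 6$ the variable $Y_i$ contains $G$, so $I(W_i;Y_i)=v(3)+I(W_i;Y_i|G)$. Up to an arbitrarily small error we obtain
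\[
\sum_{i=4}^6\Big(\sum_{4 \leq j<i}I(S_i^j;Y_i|G)-I(W_i;Y_i|G)\Big) \geq (t+1)\Psi_2(3)+3e-2\Delta+3v(3).
\]
The terms with $i=4,5$ are at most $0$. The term with $i=6$ is at most $J$, by the argument for (\ref{Psi01}) conditioned on $G$. Hence
\begin{equation} \label{J}
J \geq (t+1)\Psi_2(3)+3e-2\Delta+3v(3).
\end{equation}
The variables $W_{[4]}$, $S_6^5$ and $(S_i^5,S_i^6)$, $i>6$, restore node $5$ and then node $6$. By symmetry $H(S_i^5,S_i^6|G) \leq 2\beta-J$, and therefore
\[
B \leq \big(4\alpha-v(3)\big)+\beta+(t+1)(2\beta-J).
\]
This says that $\beta \geq (t+1)J+2e-\Delta+v(3)$. Now substitute (\ref{J}).
\end{proof}
\end{lemma}

\begin{theorem} \label{thm-six}
For $n>d>k=6$, every exact-repair code satisfies $(I_3)$.
\begin{proof}
Take $m=3$ and suppose that $\bar\beta<0$. Put $a=-\bar v(3)$.

The comparison values of $(e,\Delta,v(3),\Psi_2(3))$ are $(10,15,1,1)$ for $j=3$ and $(5,6,0,t+3)$ for $j=4$. They turn the right side of Lemma \ref{L-six} into $t^2+5t+10=\beta_3$ and $t^3+5t^2+10t+10=\beta_4$. So the lemma holds with bars, and since $\bar X_2(4)=\bar\Psi_2(3)$,
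\begin{equation} \label{u4}
\bar X_2(4)<\frac{3t+4}{(t+1)^2}\,a.
\end{equation}
Corollary \ref{cor-msr} gives $(I_3)$ for $k=5$, so Proposition \ref{P-bottom} applies. Together with (\ref{A}) for $p=4$, $\nu=2$, and Lemma \ref{L-ref}(c), it gives
\[
0>\bar X_1(4) \geq (t+1)\bar X_2(5)-t\,\bar X_2(4).
\]
Hence
\begin{equation} \label{u5}
\bar X_2(5)<\frac{t(3t+4)}{(t+1)^3}\,a.
\end{equation}
If $a \leq 0$, then (\ref{u4}) and (\ref{u5}) contradict Proposition \ref{P-top}. So $a>0$, and as $t \geq 1$ they imply
\begin{equation} \label{goal}
\bar X_2(4)<2a, \qquad \bar X_2(5)<a.
\end{equation}

Write $x_q=\bar\Psi_3(q)$ and $z=4\bar y(5)-3\bar v(5)$. By (\ref{t3}) and (\ref{t4}),
\[
\bar v(5) \geq 0, \qquad \bar y(4) \geq a-\bar y(5), \qquad \bar v(4) \leq a-\bar v(5).
\]
Thus $\bar y(5) \geq z/4$, and (\ref{t2}) gives $x_4 \geq a-z$ and $x_5 \geq 5z/4$. The inequalities (\ref{t1}) are
\[
\bar X_2(5) \geq x_4+(t+1)x_5, \qquad \bar X_2(4) \geq (t+2)x_4-x_5+\bar y(5).
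\]
If $z \geq 0$ or $x_5 \geq 0$, then $(t+1)x_5 \geq z$ and so $\bar X_2(5) \geq a$. If $z$ and $x_5$ are both negative, then $\bar X_2(4) \geq (t+2)(a-z)+z/4 \geq 3a$. Either conclusion contradicts (\ref{goal}).
\end{proof}
\end{theorem}

\begin{corollary}
For $k \in \{5,6\}$ and all $n>d \geq k$, the rate region of exact-repair codes is the region achieved by time sharing among cascade codes. In particular it does not depend on $n$, and linear codes achieve it.
\begin{proof}
The cascade region is cut out by $B \leq B_0$, $B \leq B_k$ and $(I_1),\ldots,(I_{k-1})$. For $d>k$ all of these have now been proved. The case $d=k$ is the theorem of \cite{T26}.
\end{proof}
\end{corollary}

\begin{example}
For an $(8,6,7)$ code the cascade triples $(\alpha,\beta,B)$ are
\[
(7,1,27),\ (22,6,112),\ (42,16,237),\ (57,26,336),\ (63,31,377),\ (64,32,384).
\]
The rate region is given by $B \leq 27\beta$, $B \leq 5\alpha+2\beta$ and $B \leq 6\alpha$ from (\ref{Bfr}), together with
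\[
\begin{array}{rclll}
2B &\leq& 5\alpha+19\beta &\quad& \text{(Theorem \ref{thm-one})}, \\
10B &\leq& 37\alpha+51\beta && \text{(Theorem \ref{thm-two})}, \\
60B &\leq& 262\alpha+201\beta && \text{(Theorem \ref{thm-six})}, \\
129B &\leq& 614\alpha+321\beta && \text{(Corollary \ref{cor-msr})}.
\end{array}
\]
At $\alpha=5\beta$ functional repair allows $B=24\beta$, and the best bound in \cite{D14} is $B \leq 23.25\beta$. The largest file size is $22\beta$.
\end{example}

The first cases that we leave open are $(I_3)$ and $(I_4)$ for $k=7$.

\end{document}
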